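# Unconstrained 0–1 Nonlinear Programming: The Limits of Term-by-Term Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelon showed that a 0–1 polynomial can be minimized over $[0,1]^n$ once each product is replaced by a minimum, and he proposed to rank such formulations by their local minima. We study how much can be gained from other replacements. We consider rules which keep the linear terms, replace each product by a continuous extension in its own variables, chosen independently of the coefficients, and always preserve the optimal value. For every such rule, some quadratic problem has at least $2^{n-o(n)}$ strict local minima with distinct values, non-integer minima included. If the replacement depends only on the degree of the product, the bound becomes $\binom{n}{\lfloor n/2\rfloor}$ for $n\ge 9$. Michelon's rule never exceeds this number, whatever the degree. Every other rule depending only on the degree gives at least $2^{n-2}$ such minima for some polynomial.

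**Key words.** 0–1 nonlinear programming, local minimum, Lovász extension, copula, saddle surface.

## 1. Introduction

We are concerned with the problem

$$(P)\qquad \operatorname{Min}\Big\{f(x)=\sum_{N\subset\{1,\dots,n\}}c_N\prod_{j\in N}x_j \;:\; x\in\{0,1\}^n\Big\}.$$

Rosenberg [10] observed that its value does not change when $x$ ranges over $[0,1]^n$. Michelon [6] proved the same after replacing each product by $\min_{j\in N}x_j$, which gives his formulation (DCP). He noted that the replacement $\max\{0,\sum_{j\in N}x_j-|N|+1\}$ fails. He then showed that the integer local minima of (DCP) form a subset, sometimes a proper one, of those of two concave formulations (CMP) and (Q). It is natural to ask whether a better replacement would remove many more local minima.

The earlier results known to us concern particular formulations. The objective of (DCP) is the Lovász extension [5]. Its local minima and critical points are studied in [1, 3], and its landscape is compared with that of the multilinear extension in [4]. Spink [12] proved that a quadratic function on $\{0,1\}^n$ has at most

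$$S_n=\binom{n}{\lfloor n/2\rfloor}\sim \frac{2^n}{\sqrt{\pi n/2}}$$

strict local optima for single flips. A recent formulation over the simplex has $2^n$ strict local minima [7]. We know of no earlier lower bound that applies to all replacements.

This paper gives such bounds for continuous replacements which keep the linear terms, are chosen independently of the coefficients, and preserve the optimal value. We count strict local minima with distinct values, integer or not.

- If the replacement depends only on the degree of the product and $n\ge9$, the best possible worst case is exactly $S_n$ (Theorem 4.2). Only the minimum attains it. Every other choice is worse by a factor of order at least $\sqrt n$ on some polynomial (Theorem 4.3).
- If the replacements come from a copula, the best possible worst case is again $S_n$ (Theorem 4.4).
- If each product has its own arbitrary continuous replacement, some quadratic problem still has at least $2^{n-o(n)}$ local minima (Theorem 5.4).

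No complexity assumption is used. Section 6 shows that the count must include non-integer points, and that the bounds fail for a periodic variant of the model.

## 2. Term-by-Term Transformations of (P)

Functions on $\{0,1\}^n$ are always written as multilinear polynomials, using $x_j^2=x_j$. We call $f$ *tie-free* if its $2^n$ values are distinct.

A *rule* $\Phi$ on $n$ variables assigns to each set $N$ with $|N|\ge2$ a continuous function $\varphi_N:[0,1]^N\to\mathbb R$ which equals $\prod_{j\in N}x_j$ at the vertices. It transforms $f$ into

$$\Phi f(x)=c_\emptyset+\sum_j c_{\{j\}}x_j+\sum_{|N|\ge2}c_N\varphi_N(x_N),\qquad x\in[0,1]^n .$$

We write $\varphi_{ij}(s,t)$ for the value of $\varphi_{\{i,j\}}$ at $x_i=s$, $x_j=t$.

The rule is *exact* if $\min\Phi f=\min f$ for every $f$. Equivalently,

$$f\ge0\text{ on }\{0,1\}^n\ \Longrightarrow\ \Phi f\ge0\text{ on }[0,1]^n. \tag{2.1}$$

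A quadratic is *supermodular* if all its coefficients $c_{\{i,j\}}$ are non-negative. The rule is *half-exact* if (2.1) holds for supermodular quadratics. Both kinds of exactness pass to subsets of the variables.

A *uniform* rule is given, for all $n$ at once, by functions $T_2,T_3,\dots$ through

$$\varphi_N(x_N)=T_k(x_{j_1},\dots,x_{j_k}),\qquad N=\{j_1<\dots<j_k\}.$$

The $T_k$ need not be symmetric. A uniform rule is called exact, or half-exact, if it is so for every $n$. The product and the minimum are exact uniform rules. We denote the latter by $D$.

The formulations (CMP) and (Q) of [6] are *signed*: they use one rule for positive coefficients and another for negative ones. On supermodular quadratics only the first is used, and it is half-exact whenever the signed formulation preserves optimal values. Our results on half-exact rules use only supermodular quadratics, so they apply to signed formulations too.

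For a function $F$ on the cube, let $\nu(F)$ be the number of distinct values that $F$ takes at its strict local minima. The following upper bound combines the usual description of the Lovász extension [5] with Sperner's theorem [11].

**PROPOSITION 2.1.** *For every $f$ we have $\nu(Df)\le S_n$. If $f$ is tie-free, then $Df$ has at most $S_n$ local minima of any kind, and all of them are vertices.*

*Proof.* Let $x^\tau$ be the indicator vector of $\{j:x_j>\tau\}$. Checking one monomial at a time gives

$$Df(x)=\int_0^1 f(x^\tau)\,d\tau. \tag{2.2}$$

Thus $Df$ is affine on every simplex spanned by a chain of vertices. Each point lies in the relative interior of such a simplex. Hence a strict local minimum is a vertex, and two comparable vertices cannot both be strict local minima. If $f$ is tie-free, both statements hold for all local minima. An antichain has at most $S_n$ elements. □

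We shall use $S_n\ge 2^n/(n+1)$. Also $S_n<2^{n-2}$ for $n\ge9$, because $S_9=126$ and $S_{n+1}\le2S_n$. Finally, put

$$\sigma_n(x)=\Big(\sum_{j=1}^n x_j-\lfloor n/2\rfloor\Big)^2 .$$

This is a non-negative supermodular quadratic with $S_n$ zeros.

## 3. Two Ways of Producing Local Minima

Let $F$ be continuous on $[0,1]^n$. A *trap* of $F$ is a non-empty relatively open set $U\subset[0,1]^n$ which contains every minimizer of $F$ over the closure $\bar U$. The whole cube is always a trap.

**LEMMA 3.1.** *Let $U_1,\dots,U_r$ be disjoint traps of $F$.*

(i) *They are traps of every continuous function sufficiently close to $F$ in the uniform norm.*

(ii) *For almost every sufficiently small $a\in\mathbb R^n$, we have $\nu(F+a\cdot x)\ge r$.*

(iii) *If $G$ has $r'$ disjoint traps and depends on other variables, then $F(x)+G(y)$ has $rr'$ disjoint traps.*

*Proof.* (i) The set $\bar U_k\setminus U_k$ is compact. Hence the values of $F$ on it exceed $\min_{\bar U_k}F$ by a positive margin.

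(ii) The function $m_k(a)=\min_{\bar U_k}(F+a\cdot x)$ is concave and Lipschitz, and every minimizer is a supergradient of $m_k$ at $a$. For almost every $a$, the minimizer is therefore unique and equal to $\nabla m_k(a)$. For small $a$ it lies in $U_k$ by (i), so it is a strict local minimum.

For $k\ne l$, it follows that $\nabla(m_k-m_l)\ne0$ at almost every small $a$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $m_k(a)\ne m_l(a)$ for almost every small $a$.

(iii) The product of two traps is a trap. □

We have $\Phi(f+a\cdot x)=\Phi f+a\cdot x$, and $f+a\cdot x$ is tie-free for almost every $a$. So, to obtain a tie-free problem with $\nu\ge r$, it suffices to exhibit $r$ disjoint traps. All our lower bounds are proved in this way. By (i), at least $r$ local minima then survive every sufficiently small change of the coefficients.

**LEMMA 3.2.** *Let $F\ge0$ vanish at $r$ vertices, and let $\theta\in(0,1)^n$. If $F(x)>0$ whenever $x_j=\theta_j$ for some $j$, then $F$ has $r$ disjoint traps.*

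*Proof.* The hyperplanes $x_j=\theta_j$ cut the cube into $2^n$ relatively open boxes, one for each vertex. The box of a vertex where $F$ vanishes is a trap. □

The second construction holds a few variables near a local minimum, and uses one of them to give two minima to each of the other variables.

**LEMMA 3.3.** *Let $A$ and $B$ be disjoint sets of variables and let $i\in A$. Let $f_0$ be a polynomial on $A$ such that $\Phi f_0$ has a strict local minimum $y^*$. Suppose that, for each $u\in B$, there is a sign $\varepsilon_u$ for which $t\mapsto\varepsilon_u\varphi_{iu}(y_i^*,t)$ is not convex. Then there are $M>0$ and numbers $a_u$ such that, for*

$$f=Mf_0+\sum_{u\in B}(\varepsilon_ux_ix_u+a_ux_u),$$

*the function $\Phi f$ has $2^{|B|}$ disjoint traps.*

*Proof.* By non-convexity, we can choose $a_u$ and $\alpha_u<\theta_u<\beta_u$ in $[0,1]$ so that $g_u(s,t)=\varepsilon_u\varphi_{iu}(s,t)+a_ut$ satisfies

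$$g_u(y_i,\theta_u)>\max\{g_u(y_i,\alpha_u),\,g_u(y_i,\beta_u)\} \tag{3.1}$$

at $y=y^*$. Take a relatively open neighbourhood $U$ of $y^*$ such that (3.1) holds on $\bar U$ for all $u$, and $y^*$ is the only minimizer of $\Phi f_0$ on $\bar U$.

The $g_u$ are bounded. So, for large $M$, replacing any $y\in\bar U\setminus U$ by $y^*$ strictly decreases $\Phi f$, whatever the other coordinates are.

For each $u$, choose $I_u=[0,\theta_u)$ or $I_u=(\theta_u,1]$. A minimizer of $\Phi f$ over the closure of $U\times\prod_u I_u$ has $y\in U$. By (3.1), it also has $x_u\ne\theta_u$ for every $u$. These $2^{|B|}$ disjoint sets are therefore traps. □

## 4. The Exact Bound for Uniform Rules and for Copulas

We first sort uniform rules by their behaviour on products of two variables. Part (i) below duplicates a variable, as in the usual extendibility arguments for exchangeable random variables.

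**LEMMA 4.1.** *Let $\Phi$ be a half-exact uniform rule, let $T=T_2$ and let $n\ge2$.*

(i) *If $T(\theta,\theta)<\theta$ for some $\theta$, then $\Phi\sigma_n$ has $S_n$ disjoint traps. If moreover $\Phi$ is exact, then $\Phi\pi_n$ has $2^{n-1}$ disjoint traps, where $\pi_n(x)=\sum_jx_j \bmod 2$.*

(ii) *If $T(s,t)\ge\min\{s,t\}$ everywhere, then $\Phi\sigma_n$ has $S_n$ disjoint traps.*

(iii) *In the remaining case, $\Phi f$ has $2^{n-2}$ disjoint traps for some supermodular quadratic $f$.*

*Proof.* (i) The values of $T$ at the corners give $0<\theta<1$. Let $h=\sigma_n$, or let $h=\pi_n$ if $\Phi$ is exact. In both cases $h$ takes non-negative integer values and does not vanish at two adjacent vertices.

Fix $j$ and consider variables $z_1,\dots,z_{n+1}$. Let $h'(z)$ be $h$ applied to $z$ with $z_{j+1}$ deleted, and let $h''(z)$ be $h$ applied to $z$ with $z_j$ deleted. Then

$$q=h'+h''-(z_j-z_{j+1})^2\ge0\quad\text{on }\{0,1\}^{n+1}.$$

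For $h=\sigma_n$, the polynomial $q$ is a supermodular quadratic. Hence $\Phi q\ge0$ in both cases.

Let $x\in[0,1]^n$ have $x_j=\theta$, and form $z$ by repeating this coordinate. Uniformity gives $\Phi h'(z)=\Phi h''(z)=\Phi h(x)$. Thus $\Phi q(z)\ge0$ reads

$$\Phi h(x)\ge\theta-T(\theta,\theta)>0 .$$

Lemma 3.2 now applies.

(ii) Since $\sigma_n$ is supermodular, $\Phi\sigma_n\ge D\sigma_n$. Suppose $x_j=1/2$. The number of ones in $x^\tau$ is different for $\tau$ just below and just above $1/2$, so it cannot equal $\lfloor n/2\rfloor$ on both sides. By (2.2), $D\sigma_n(x)>0$, and Lemma 3.2 applies again.

(iii) Here $T(\theta,\theta)\ge\theta$ for all $\theta$, and $T(s_0,t_0)<\min\{s_0,t_0\}$ at some point. Reversing the order of the variables if necessary, we may assume $s_0<t_0$.

Half-exactness, applied to $x_1x_2$ and $(1-x_1)(1-x_2)$, gives $T(s,t)\ge\max\{0,s+t-1\}$. Therefore $T(s,t)-s$ is non-negative on the three sides $s=0$, $t=1$ and $s=t$ of the triangle $0\le s\le t\le1$. It is negative at $(s_0,t_0)$, so the open triangle is a trap. The proof of Lemma 3.1(ii) gives a polynomial $f_0=x_1x_2-x_1+a\cdot x$ for which $\Phi f_0$ has a strict local minimum $(s^*,t^*)$ with $0<s^*<1$.

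If $t\mapsto T(s^*,t)$ is not convex, apply Lemma 3.3 with $A=\{1,2\}$, $i=1$, $B=\{3,\dots,n\}$ and positive signs. This gives $2^{n-2}$ traps.

If it is convex, then

$$s^*\le T(s^*,s^*)\le(1-s^*)\,T(s^*,0)+s^*\,T(s^*,1).$$

Since $(s^*)^2<s^*$, we must have $T(s^*,e)>s^*e$ for some $e\in\{0,1\}$. As $T(0,e)=0$ and $T(1,e)=e$, the function $t\mapsto T(t,e)$ is not convex. One of the functions $\pm x_n$ has a strict minimum at $e$. Lemma 3.3, with $A=\{n\}$, $B=\{1,\dots,n-1\}$ and positive signs, gives $2^{n-1}$ traps. □

**THEOREM 4.2.** *Let $\Phi$ be a half-exact uniform rule and let $n\ge9$. There is a tie-free supermodular quadratic $f$ in $n$ variables with $\nu(\Phi f)\ge S_n$.*

*Proof.* Since $S_n<2^{n-2}$, each case of Lemma 4.1 gives $S_n$ disjoint traps. □

By Proposition 2.1, this bound is best possible. Once polynomials of every degree are admitted, it singles out (DCP).

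**THEOREM 4.3.** *Let $\Phi\ne D$ be an exact uniform rule. For every $n\ge2$, there is a tie-free polynomial $f$ in $n$ variables with $\nu(\Phi f)\ge2^{n-2}$.*

*Proof.* Cases (i) and (iii) of Lemma 4.1 give the conclusion. We show that case (ii) forces $\Phi=D$.

Exactness, applied to $z_1(1-z_2)$ and $z_2(1-z_1)$, gives $T_2\le\min$. Thus $T_2=\min$ in case (ii). Now fix $N$ and $x$, and let $j\in N$ have the smallest coordinate $x_j$. On the vertices,

$$z_j-\sum_{i\in N\setminus\{j\}}z_j(1-z_i)\ \le\ \prod_{i\in N}z_i\ \le\ z_j .$$

Apply $\Phi$ and evaluate at $x$. Each term of the sum becomes $x_j-\min\{x_i,x_j\}=0$. Hence $\varphi_N(x_N)=x_j$. □

A large class of non-uniform rules comes from copulas (see [8]). Let $Y$ be any random vector whose coordinates are uniform on $[0,1]$, and put

$$\varphi_N(x_N)=\Pr[Y_j\le x_j\text{ for all }j\in N].$$

Then $\Phi f(x)=\mathbb E f(X)$, where $X_j$ is the indicator of $Y_j\le x_j$, so the rule is exact. Independent coordinates give the product, and equal coordinates give $D$. Applying $D$ after complementing a fixed set of variables is another example.

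**THEOREM 4.4.** *For every $n$ and every rule $\Phi$ defined by a copula, there is a tie-free quadratic $f$ with $\nu(\Phi f)\ge S_n$.*

*Proof.* Two independent samples of $Y$ differ almost surely in every coordinate. So the support of $Y$ contains points $p,q$ with $p_j\ne q_j$ for all $j$. Put $\theta_j=(p_j+q_j)/2$ and $\varepsilon_j=\operatorname{sign}(q_j-p_j)$. The open sets

$$A=\{y:\varepsilon_j(y_j-\theta_j)<0\ \forall j\},\qquad B=\{y:\varepsilon_j(y_j-\theta_j)>0\ \forall j\}$$

contain $p$ and $q$ respectively, so both have positive probability. For $y\in A$, $y'\in B$ and every $x$,

$$\varepsilon_j\big(\mathbf 1[y_j\le x_j]-\mathbf 1[y'_j\le x_j]\big)\ge0,$$

and this quantity equals $1$ if $x_j=\theta_j$. Hence $\varepsilon\cdot X$ is not almost surely constant when some $x_j=\theta_j$.

Take $f=(\varepsilon\cdot x-k)^2$ with $k=\lfloor n/2\rfloor-|\{j:\varepsilon_j=-1\}|$. It has $S_n$ zeros, and Lemma 3.2 applies to $\Phi f$. □

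## 5. The Bound for Arbitrary Rules

We now let each product have its own replacement, which may also depend on $n$. We begin with Lipschitz replacements, for which Ramsey's theorem leads back to the uniform case.

**LEMMA 5.1.** *For all $L\ge1$ and $\delta>0$ there is $R=R(L,\delta)$ with the following property. Let $\Phi$ be a half-exact rule on $n$ variables whose functions $\varphi_{ij}$ are $L$-Lipschitz in each argument. Then $\Phi f$ has at least $2^{(1-\delta)n-R}$ disjoint traps for some supermodular quadratic $f$.*

*Proof.* Choose $b\ge9$ with $\log_2(b+1)\le\delta b$. Call a set of $b$ variables *good* if $\Phi f$ has $S_b$ disjoint traps for some supermodular quadratic $f$ on this set. We claim that there is $R\ge b$ such that every rule as in the statement, on at least $R$ variables, has a good set.

Suppose there are arbitrarily large counterexamples. Let $\mathcal L$ be the set of functions on the square which are $L$-Lipschitz in each argument and equal $st$ at the corners. It is compact in the uniform norm, by the Arzelà–Ascoli theorem.

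For each $r$, cover $\mathcal L$ by finitely many balls of radius $1/r$ with centres in $\mathcal L$. Colour each pair $i<j$ of a large counterexample by a ball containing $\varphi_{ij}$. Ramsey's theorem gives $r$ variables whose pair functions all lie within $1/r$ of one function $T^{(r)}\in\mathcal L$. Along a subsequence, $T^{(r)}$ converges to some $T\in\mathcal L$.

Let $\Psi$ be a uniform rule with $T_2=T$. Take a supermodular quadratic $f$ in $p$ variables, and place it on the first $p$ of the $r$ selected variables. Along the subsequence, its transform converges uniformly to $\Psi f$. Hence $\Psi$ is half-exact. By Lemma 4.1, $\Psi f$ has $S_b$ disjoint traps for some such $f$ in $b$ variables. By Lemma 3.1(i), the counterexample has a good set for large $r$. This contradiction proves the claim.

Now remove disjoint good sets until fewer than $R$ variables remain. Each has $S_b\ge2^{(1-\delta)b}$ traps. Add the corresponding quadratics and apply Lemma 3.1(iii). □

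To remove the Lipschitz assumption, we show that a replacement is automatically Lipschitz unless it creates a non-integer local minimum on two variables. This is a version, for the square, of the classical lemma of Radó and von Neumann on saddle surfaces [9]. We include a proof.

If $\Phi$ satisfies (2.1) for all quadratics, then the four products of two literals give

$$\max\{0,s+t-1\}\le\varphi_{ij}(s,t)\le\min\{s,t\}. \tag{5.1}$$

In particular, $\varphi_{ij}(s,t)=st$ on the boundary of the square.

**LEMMA 5.2.** *Let $\varphi$ be continuous and satisfy the bounds (5.1). Suppose that no function $\pm\varphi+\ell$, with $\ell$ affine, has a strict local minimum in $(0,1)^2$. Then $\varphi$ is $1$-Lipschitz in each argument.*

*Proof.* It suffices to show that $\varphi$ is non-decreasing in $s$. Indeed, $s-\varphi(s,1-t)$ satisfies the same hypotheses, so it is then non-decreasing in $s$ too. The two arguments can also be exchanged.

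Suppose that $s_1<s_2$ and $\varphi(s_1,t_0)>c>\varphi(s_2,t_0)$. By (5.1), we have $0<c<t_0<1$ and $0<s_1<s_2<1$. Consider the points

$$W=(0,t_0),\quad P=(s_1,t_0),\quad Q=(s_2,t_0),\quad E=(1,t_0)$$

and the functions

$$g_\beta(s,t)=\varphi(s,t)-c-\beta(t-t_0),\qquad\beta\in\mathbb R .$$

Each $g_\beta$ is positive at $P$ and $E$, and negative at $W$ and $Q$.

Every component of $\{g_\beta>0\}$ or $\{g_\beta<0\}$ meets the boundary of the square. Otherwise it would be a trap of $-g_\beta$ or $g_\beta$ inside $(0,1)^2$. The proof of Lemma 3.1(ii) would then give a forbidden strict local minimum.

On the boundary, $g_\beta$ is affine along each side and non-decreasing along the two horizontal sides. So, from a boundary point where it is positive, we can follow the boundary to the right side, and then to $E$, keeping it positive. Likewise, from a boundary point where it is negative, we can reach $W$. The components above are path-connected. Hence $P$ is joined to $E$ in $\{g_\beta>0\}$, and $Q$ is joined to $W$ in $\{g_\beta<0\}$.

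Let $\omega(\beta)$ be the total change of angle about $Q$ along a path from $P$ to $E$ in $\{g_\beta>0\}$. This does not depend on the path. Indeed, two such paths form a loop, and $Q$ can be moved to $W$ and out of the square without meeting this loop. A path which works for $\beta$ also works for nearby values. Thus $\omega$ is locally constant, and hence constant on $\mathbb R$.

Fix a small $\eta>0$. Go down from $P$ by $\eta$, across to the right side, and up to $E$. For large positive $\beta$, this path lies in $\{g_\beta>0\}$. On its vertical parts $\varphi>c$ by continuity, and on its horizontal part $g_\beta\ge\beta\eta-1$. It passes below $Q$, so $\omega(\beta)=\pi$. For large negative $\beta$, the corresponding path above $Q$ gives $\omega(\beta)=-\pi$. This is a contradiction. □

Say that a variable $u\ne i$ is *coupled* to the pair $(i,s)$ if $\varphi_{iu}(s,t)\ne st$ for some $t$. By (5.1), this means that $t\mapsto\varphi_{iu}(s,t)$ is not affine. Either this function or its negative is then non-convex, as Lemma 3.3 requires. The absence of coupling also produces traps.

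**LEMMA 5.3.** *Let $\Phi$ be a rule on $p$ variables which satisfies (2.1) for all quadratics. Suppose that each $i$ has a value $\theta_i\in(0,1)$ such that no variable is coupled to $(i,\theta_i)$. Then $\Phi\sigma_p$ has $S_p$ disjoint traps.*

*Proof.* Let $x_i=\theta_i$, and put $\ell=\sum_jz_j-\lfloor p/2\rfloor$ and $w=z_i-\theta_i$. At the point $x$, we have $\Phi w=0$, and $\Phi(wz_u)=0$ for $u\ne i$. Consequently

$$\Phi(w\ell)(x)=\Phi(w^2)(x)=\theta_i(1-\theta_i).$$

Therefore

$$0\le\Phi\big((\ell-w)^2\big)(x)=\Phi\sigma_p(x)-\theta_i(1-\theta_i),$$

and Lemma 3.2 applies. □

We can now treat every rule.

**THEOREM 5.4.** *For every $\epsilon>0$ there is $n_0$ with the following property. Let $\Phi$ be any rule on $n\ge n_0$ variables which preserves the optimal value of every quadratic problem. Then some tie-free quadratic $f$ satisfies*

$$\nu(\Phi f)\ge2^{(1-\epsilon)n}.$$

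*Proof.* Put $\delta=\epsilon/2$ and fix an integer $K\ge2/\delta$. We divide the variables into groups and construct a quadratic on each group.

Start with $V=\{1,\dots,n\}$. Suppose there are distinct $i,j\in V$ and a point $(s,t)\in(0,1)^2$ such that

- $(s,t)$ is a strict local minimum of $\pm\varphi_{ij}+\ell$ for some sign and some affine $\ell$;
- at least $K$ variables of $V\setminus\{i,j\}$ are coupled to $(i,s)$.

Remove $i$, $j$ and $K$ of these variables from $V$. Lemma 3.3 gives a quadratic on this group with $2^K\ge2^{(1-\delta)(K+2)}$ disjoint traps. Repeat for as long as possible, and let $V$ denote the final set.

Let $V_1$ be the set of $i\in V$ for which there is $\theta_i\in(0,1)$ such that at most $K$ variables of $V$ are coupled to $(i,\theta_i)$. Fix these values, and put $V_2=V\setminus V_1$.

Join $i,u\in V_1$ if $u$ is coupled to $(i,\theta_i)$ or $i$ is coupled to $(u,\theta_u)$. Every subgraph on $p$ vertices has at most $Kp$ edges, and so has a vertex of degree at most $2K$. The graph can therefore be coloured with $2K+1$ colours. Lemma 5.3 applies to each colour class. By Lemma 3.1(iii), we obtain a quadratic on $V_1$ with at least $2^{|V_1|}/(n+1)^{2K+1}$ disjoint traps.

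Now let $i,j\in V_2$ be distinct. For every $s\in(0,1)$, at least $K$ variables of $V\setminus\{i,j\}$ are coupled to $(i,s)$. Since no further removal is possible, $\varphi_{ij}$ satisfies the hypothesis of Lemma 5.2. Thus all pair functions on $V_2$ are $1$-Lipschitz in each argument. Lemma 5.1 gives a quadratic on $V_2$ with at least $2^{(1-\delta)|V_2|-R(1,\delta)}$ disjoint traps.

Add the quadratics of all the groups. By Lemma 3.1(iii), the transform of the sum has $r$ disjoint traps, where

$$\log_2r\ \ge\ (1-\delta)n-R(1,\delta)-(2K+1)\log_2(n+1).$$

This is at least $(1-\epsilon)n$ once $n$ exceeds a bound depending only on $\epsilon$. □

## 6. Two Examples

The comparison in [6] counts integer local minima only. By that measure (DCP) can be improved all the way, which is why we have counted the other minima too.

**EXAMPLE 6.1.** Put $a(t)=\min\{\max\{0,t-\tfrac13\},\,1-t\}$. The interval $J(t)=[a(t),a(t)+t]$ lies in $[0,1]$ and has length $t$. Let $T_k(x_1,\dots,x_k)$ be the length of $\bigcap_jJ(x_j)$, that is,

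$$T_k(x_1,\dots,x_k)=\max\Big\{0,\ \min_j\big(a(x_j)+x_j\big)-\max_j a(x_j)\Big\}.$$

This uniform rule is piecewise linear. It is exact, because $\Phi f(x)=\mathbb Ef(X)$, where $X_j=\mathbf 1[\tau\in J(x_j)]$ and $\tau$ is uniform on $[0,1]$.

For $0\le\lambda\le1/3$, we have $J(\lambda)=[0,\lambda]$ and $J(1-\lambda)=[\lambda,1]$. Hence, for any two vertices $v$ and $w$,

$$\Phi f\big((1-\lambda)v+\lambda w\big)=(1-\lambda)f(v)+\lambda f(w).$$

Every integer local minimum is therefore global. Yet, by Theorem 4.3, this rule has at least $2^{n-2}$ strict local minima on some tie-free problem. At most one of them is integer.

The next example shows that the hardness of (P) does not by itself force local minima. It is still term-by-term, but it leaves the cube and changes the linear terms outside it.

**EXAMPLE 6.2.** Interpolate the periodic extension of $f$ on the Freudenthal triangulation [2] of $\mathbb R^n$:

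$$F(y)=\int_0^1f\big(\lfloor y_1+\tau\rfloor\bmod2,\ \dots,\ \lfloor y_n+\tau\rfloor\bmod2\big)\,d\tau .$$

Each monomial is replaced by a continuous piecewise linear function of its own variables. For $z\in\mathbb Z^n$ and $x\in[0,1]^n$, formula (2.2) gives $F(z+x)=Df_z(x)$, where $f_z(v)=f((z+v)\bmod2)$. Thus $\min F=\min f$.

Let $f$ be tie-free. By Proposition 2.1, every local minimum of $F$ is a lattice point $z$. The vertex $0$ is comparable to every vertex $v$, so local minimality gives $f_z(0)\le f_z(v)$ for all $v$. Every local minimum of $F$ is therefore global.

## 7. Conclusion

Measured by the worst-case number of strict local minima, and for $n\ge9$, the minimum is the unique best exact uniform rule. Giving each product its own continuous replacement, independent of the coefficients, can gain at most a factor $2^{o(n)}$.

For signed formulations, Theorem 4.2 gives the bound $S_n$ in the uniform case for $n\ge9$. Lemma 5.1 gives $2^{n-o(n)}$ when the replacements of positive quadratic terms have a Lipschitz constant independent of $n$. We have not treated arbitrary continuous signed formulations, nor replacements which depend on the magnitudes of the coefficients.

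Finally, the term $o(n)$ in Theorem 5.4 comes from a compactness argument, and we give no rate for it. We do not know whether the exact bound $S_n$ holds for every exact rule.
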